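\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Continuity of CLOT Hands-off Control\\ under Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CLOT control steers a linear system to the origin with a bounded input while minimizing a weighted sum of the $L^1$ and $L^2$ norms of that input. A theorem of Challapalli, Nagahara and Vidyasagar states that, with sampling period $h$, consecutive values of this control differ by $O(\sqrt h)$, even if the state is confined to a ball. We give a short proof that uses no multipliers and no case distinctions: we replace two consecutive values by their mean and compare costs. The proof applies whenever the horizon and the radius of the ball exceed their minimal feasible values. Below these values there is no solution for small $h$, and at either value we show by example that the estimate can fail. Under the same assumptions, the argument also shows that the sampled controls converge uniformly to the continuous-time CLOT control, which is H\"older continuous with exponent $1/2$.
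\end{abstract}

\section{Introduction}\label{sec:intro}

Sparse solutions of an underdetermined linear equation are commonly sought by minimizing a convex penalty. The LASSO \cite{Tib96} uses the $\ell^1$ norm, and the elastic net (EN) \cite{ZouHas05} adds a multiple of the squared $\ell^2$ norm. The CLOT (Combined $L$-One and Two) penalty of \cite{AhsChaVid17} omits the square.

Each penalty has a counterpart in hands-off control, where one wants an input that vanishes for most of the time. Nagahara, Quevedo and Ne\v{s}i\'c \cite{NagQueNes16} showed that, under normality, the $L^1$-optimal control is a sparsest one and jumps between the values $0$ and $\pm1$. They also showed that the EN control is continuous. Challapalli, Nagahara and Vidyasagar \cite{CNV16} introduced the CLOT control, which in their experiments was continuous and usually sparser than the EN control.

The main theorem of their subsequent paper \cite[Theorem 5.1]{CNV17} concerns the sampled problem with a state constraint. It states that consecutive values of the CLOT control differ by $O(\sqrt h)$. The argument given there subtracts two Karush--Kuhn--Tucker equations, separates cases by signs and active constraints, and estimates three kinds of multipliers.\footnote{That argument reduces to a single active state constraint, and bounds its multiplier using an upper estimate of a denominator. We do not see how to justify these steps, and we use no part of it.} Continuity of the CLOT control in continuous time is the subject of the later paper \cite{NCCV20}.\footnote{We cite \cite{NCCV20} from memory and have not been able to compare its proof in detail. We claim no priority for continuity in continuous time.}

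There is also a general regularity theory for state-constrained controls. It goes back to Hager \cite{Hag79}; see \cite{DonHag98,DonHag01} for discretized problems, \cite{ShvVin06} for H\"older estimates, and \cite{Bon10} for constraints of higher order. This theory works with optimality conditions and assumes some form of independence of the active constraints. No such assumption is made in \cite{CNV17}, or here.

In the present paper, we prove the estimate by one comparison. Suppose that two consecutive values of the optimal control differ by $d$, and replace both by their mean. The cost falls by at least a constant times $hd^2$. The constraints are violated by only $O(h^2)$, and this can be repaired at a cost of $O(h^2)$. Optimality then forces $d^2=O(h)$.

The repair is a standard device. Mixing with a strictly feasible point is the idea behind Robinson's error bound \cite{Rob75}, and the resulting inequality is an exact penalty estimate; see \cite{Dol19} for such estimates in optimal control. We prove the version that we need, with a constant independent of $h$. Obtaining regularity by testing a solution against its own translates is also classical, as in the method of difference quotients \cite{Nir55}. Our contribution is the observation that averaging two samples handles the nonsmooth cost, the input bound and the state constraint all at once.

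We assume that the horizon exceeds the minimum time, as in \cite[Section 2]{CNV17}, and that the state bound exceeds the level at which the problem becomes infeasible. The second condition corresponds to the range chosen in \cite[Section 4.1]{CNV17}, without its lower endpoint. It is not written in the theorem there, but we show that the theorem is false in general at that endpoint.

Sections \ref{sec:problem}--\ref{sec:state} set up the problem, and Section \ref{sec:limit} states the results. Section \ref{sec:examples} gives the two borderline examples, and Section \ref{sec:conclusions} concludes. The whole proof of the main theorem is in Appendices \ref{app:prelim} and \ref{app:main}.

\subsection*{Notation}

We write $|\cdot|$ for the absolute value and the Euclidean norm, and $\|\cdot\|_p$ for the norm of $L^p[0,T]$. For a real number $s$, we put $s_+\triangleq\max\{s,0\}$. Constants may depend on the data $A,B,\xi,T,\lambda,\theta$ introduced below, but not on the sampling period or the time index.

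\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+Bu(t),\qquad x(0)=\xi,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R$. Its trajectory
\[
 x_u(t)=e^{At}\xi+\int_0^t e^{A(t-s)}Bu(s)\,ds
\]
is an affine function of $u$. We call $u$ \emph{admissible} if $\|u\|_\infty\le1$, and we put
\[
 \U\triangleq\{u:\ u\text{ is admissible and }x_u(T)=0\}.
\]
The minimum time $T^*$ is the infimum of the horizons $T$ for which $\U$ is nonempty. For a fixed $\lambda>0$, the CLOT cost is
\[
 J(u)\triangleq\|u\|_1+\lambda\|u\|_2 .
\]

As in \cite{CNV17}, the pair $(A,B)$ is taken to be controllable. This loses nothing: if $\U$ is nonempty, then $\xi$ and all trajectories lie in the controllable subspace, and one can work there.

\section{Discretization}\label{sec:discrete}

Let $h=T/N$ with $N\ge2$, and let $t_k=kh$ be the grid points. A \emph{step control} $u$ has a constant value $u_k$ on each cell $[t_k,t_{k+1})$, $0\le k<N$. For such a control,
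\[
 J(u)=h\sum_k|u_k|+\lambda\sqrt h\,\Bigl(\sum_k u_k^2\Bigr)^{1/2},
 \qquad x_u(t_{k+1})=A_dx_u(t_k)+B_du_k,
\]
where $A_d=e^{Ah}$ and $B_d=\int_0^he^{At}B\,dt$. These are exactly the discrete cost and dynamics of \cite{CNV17}. We may therefore work with step functions in place of vectors.

\section{Optimal control with state constraints}\label{sec:state}

Given a threshold $\theta>0$, the sampled CLOT problem is
\begin{equation}\label{eq:CLOT}
\begin{aligned}
 &\text{minimize}&&J(u)\\
 &\text{subject to}&&u\in\U\text{ is a step control},\quad |x_u(t_k)|\le\theta\quad(1\le k\le N-1).
\end{aligned}
\end{equation}
Its continuous-time counterpart is
\begin{equation}\label{eq:CLOTc}
 \text{minimize }J(u)\quad\text{subject to}\quad u\in\U,\quad |x_u(t)|\le\theta\quad(0\le t\le T).
\end{equation}
Each problem has at most one solution. This is clear if $\xi=0$. Otherwise, by convexity, two solutions give equality in the triangle inequality for $\|\cdot\|_2$. They are therefore proportional, and the terminal condition makes them equal.

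\subsection{The range of $\theta$}

The smallest meaningful threshold is
\[
 \theta^*\triangleq\inf_{u\in\U}\ \max_{0\le t\le T}|x_u(t)|.
\]
Indeed, a control that is feasible for \eqref{eq:CLOT} lies in $\U$ and satisfies $\max_t|x_u(t)|\le\theta+O(h)$. Hence \eqref{eq:CLOT} has no solution for small $h$ if $T<T^*$ or $\theta<\theta^*$. Note also that $\theta^*\ge|\xi|$. Thus, for $\theta>\theta^*$, the state constraint holds automatically at $k=0$ and $k=N$.

\section{Limiting behavior of the CLOT solution}\label{sec:limit}

The following is Theorem 5.1 of \cite{CNV17}, with the range of the parameters made explicit.

\begin{theorem}\label{thm:main}
Let $T>T^*$ and $\theta>\theta^*$. There is a constant $C$ such that, for all sufficiently small $h$, problem \eqref{eq:CLOT} has a solution $\hat u$, and
\[
 |\hat u_{k+1}-\hat u_k|\le C\sqrt h\qquad(0\le k\le N-2).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Trajectories of admissible controls are uniformly bounded, so a large $\theta$ removes the state constraint. This gives the corollary stated in \cite{CNV17}.

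\begin{corollary}
If $T>T^*$, the same conclusion holds for the problem without state constraints.
\end{corollary}

A bound on consecutive differences does not by itself prevent a jump in the limit, since $h^{-1/2}$ steps of size $\sqrt h$ take only time $\sqrt h$. Applying the same comparison to many pairs at once rules this out.

\begin{theorem}\label{thm:sum}
Let $T>T^*$ and $\theta>\theta^*$. There is a constant $C'$ such that, for all sufficiently small $h$, the solution $\hat u$ of \eqref{eq:CLOT} satisfies
\begin{equation}\label{eq:sum}
 \sum_{k=0}^{N-2}|\hat u_{k+1}-\hat u_k|^2\le C'h .
\end{equation}
As $h\to0$, these controls converge uniformly to the solution $u^*$ of \eqref{eq:CLOTc}, and $|u^*(t)-u^*(s)|\le\sqrt{C'|t-s|}$ for all $s,t\in[0,T]$.
\end{theorem}

This supplement is proved in Appendix \ref{app:sum}.

\section{Examples at the limits of feasibility}\label{sec:examples}

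We show that neither strict inequality in Theorem \ref{thm:main} can be dropped. The plant in both examples is the double integrator $\dot x_1=x_2$, $\dot x_2=u$. The examples are not used in the proofs.

\subsection{Minimal horizon, without state constraints}

Let $\xi=(1,0)^\top$ and $T=2$. The terminal condition reads
\[
 \int_0^2u\,dt=0,\qquad \int_0^2(t-1)u\,dt=1.
\]
Since $\int_0^2|t-1|\,dt=1$, the only element of $\U$ is $\sign(t-1)$. It does not vanish near $t=2$, so $T=T^*$. For every even $N$ it is the sampled CLOT control, and it has a jump of size $2$.

\subsection{Minimal threshold}

Let $\xi=(3/2,1)^\top$, $T=11$, $\theta=2$ and $\lambda=1$. We show that $T>T^*$, that $\theta=\theta^*$, and that \eqref{eq:CLOT} is feasible for all small $h$. Nevertheless, its solution has a jump of size at least $1/2$ whenever $1/h$ is an integer.

\paragraph{Feasibility.}
Every admissible control gives $x_1(1)\ge2$, with equality only if $u=-1$ on $[0,1]$. In that case $|x|$ increases on $[0,1]$, and $x(1)=(2,0)^\top$. Suppose that the state is then brought to the origin by an admissible input that is odd about the midpoint of its time interval and nonpositive on the first half. Then $x_2\le0$ and $x_1\ge0$ throughout that interval, and $x_1\ge1$ on its first half. Hence
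\begin{equation}\label{eq:mono}
 \tfrac{d}{dt}|x|^2=2x_2(x_1+u)\le0 .
\end{equation}
This applies to the control $u^\circ$ that equals $-1$ up to time $1+\sqrt2$, then $1$ up to time $1+2\sqrt2$, and then $0$. Thus $T^*<11$ and $\theta^*=2$.

For small $h$, replace $u^\circ$ by its mean on each cell. This changes nothing on $[0,2]$. On $[2,11]$, where $|x_{u^\circ}|\le\sqrt{13}/2<2$, it moves the sampled states by $O(h)$; see \eqref{eq:proj} below. The terminal error can be cancelled by adding two constants of size $O(h)$, on unions of cells approximating $[5,8]$ and $[8,11]$. So \eqref{eq:CLOT} is feasible for all small $h$.

\paragraph{The solution for $h=1/m$.}
Now $t=1$ is a grid point, so every feasible control equals $-1$ on $[0,1)$. For $t\in[1,11]$, let $6+\sigma(t)$ be the midpoint of the cell containing $t$. With all integrals taken over $[1,11]$, the terminal condition becomes $\int u=0$ and $\int\sigma u=2$. For $0\le b\le4$, define
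\[
 w_b=-1\ \text{ on }[0,1),\qquad w_b=a_b\sign(\sigma)(|\sigma|-b)_+\ \text{ on }[1,11],
\]
where $a_b>0$ is fixed by $\int\sigma w_b=2$.

Put $M=a_b(5-b)$. On $[1,11]$ we have $M(|\sigma|-4)_+\le|w_b|\le M$, and $\int(|\sigma|-4)_+=1$. Hence $2=\int|\sigma||w_b|\ge4M$, so $|w_b|\le1/2$ there. By \eqref{eq:mono}, $w_b$ is feasible.

For $b=4$ we have $2\le5a_4$, and so $4a_4\ge8/5>\sqrt{3/2}\ge\|w_4\|_2$. By continuity, some $b\in(0,4)$ satisfies $ba_b=\|w_b\|_2$. For this $b$,
\[
 \frac{\sigma}{b}=\sign(\sigma)\min\Bigl\{1,\frac{|\sigma|}{b}\Bigr\}+\frac{w_b}{\|w_b\|_2}\qquad\text{on }[1,11].
\]
The first term on the right is a subgradient of the absolute value at $w_b(t)$, and the second is the gradient of $\|\cdot\|_2$ at $w_b$. Every feasible $v$ therefore satisfies
\[
 J(v)-J(w_b)\ge\frac1b\int\sigma(v-w_b)=0.
\]
Thus $\hat u=w_b$, and $\hat u_m-\hat u_{m-1}\ge1/2$.

\section{Conclusions}\label{sec:conclusions}

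When the horizon and the state bound exceed their minimal values, the $O(\sqrt h)$ estimate for the CLOT control follows from averaging two samples. The averaging saves at least a constant times $hd^2$, and restoring feasibility costs $O(h^2)$. Under the same assumptions, the sampled controls converge uniformly to a H\"older continuous optimal control. At the minimal horizon or the minimal state bound, the optimal control can jump. We have not determined whether the exponent $1/2$ is the best possible.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Averaging a control}

Let $K>0$ be a bound for $|Ae^{At}B|$ and $|A\dot x_u(t)|$, valid on $[0,T]$ for all admissible $u$. If $g$ vanishes outside $[a,b]\subset[0,T]$ and has integral zero, then
\begin{equation}\label{eq:avg}
 |x_{u+g}(t)-x_u(t)|\le\tfrac12K(b-a)^2\|g\|_\infty\qquad\text{for }t\notin(a,b).
\end{equation}
Indeed, the difference is zero for $t\le a$, and for $t\ge b$ it equals
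\[
 \int_a^b\bigl(e^{A(t-s)}-e^{A(t-a)}\bigr)B\,g(s)\,ds .
\]
Let $P_hu$ be the step control obtained by replacing $u$ by its mean on each cell. If $u$ is admissible, then so is $P_hu$, and summing \eqref{eq:avg} over the cells gives
\begin{equation}\label{eq:proj}
 |x_{P_hu}(t_j)-x_u(t_j)|\le KTh\qquad(0\le j\le N).
\end{equation}

\subsection{Restoring feasibility}

Call an admissible step control $v$ \emph{$\eps$-feasible} if $|x_v(T)|\le\eps$ and $|x_v(t_j)|\le\theta+\eps$ for all $j$.

\begin{lemma}\label{lem:repair}
Let $T>T^*$ and $\theta>\theta^*$. There is a constant $L$ such that, for all sufficiently small $h$, problem \eqref{eq:CLOT} has a solution $\hat u$, and
\[
 J(\hat u)\le J(v)+L\eps\qquad\text{for every $\eps>0$ and every $\eps$-feasible $v$.}
\]
\end{lemma}

\begin{proof}
We first find a control with slack in both bounds. Take an admissible control that reaches the origin at a time $T_0<T$, and multiply it by $1-\eta$. It now reaches $\eta e^{AT_0}\xi$. By controllability, an input of size $O(\eta)$ on $[T_0,T]$ takes this state to the origin. For small $\eta>0$ we obtain $u'\in\U$ with $\|u'\|_\infty<1$. Since $\theta>\theta^*$, some $u''\in\U$ has $\max_t|x_{u''}(t)|<\theta$. A convex combination with a small positive weight on $u'$ is a control $\bar u\in\U$ that satisfies both strict inequalities.

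Next we pass to step controls. By controllability, there are bounded inputs $g_1,\dots,g_n$ such that $u^c\triangleq\bar u+\sum_ic_ig_i$ has terminal state $c$, for every $c\in\R^n$. Fix $r>0$ so small that, whenever $|c|\le2r$, the control $u^c$ is admissible and $\max_t|x_{u^c}(t)|\le\theta-2r$. By \eqref{eq:proj}, the affine map $c\mapsto x_{P_hu^c}(T)$ of $\R^n$ tends to the identity as $h\to0$, and hence so does its inverse. For small $h$, this inverse maps the ball of radius $r$ into the ball of radius $2r$, and $KTh\le r$. So for each $|z|\le r$ there is an admissible step control $w=P_hu^c$ with
\[
 x_w(T)=z,\qquad |x_w(t_j)|\le\theta-r\quad\text{for all }j.
\]

The choice $z=0$ shows that \eqref{eq:CLOT} is feasible, so $\hat u$ exists by compactness. Given an $\eps$-feasible $v$, choose $z=-r\,x_v(T)/\eps$. Then $(rv+\eps w)/(r+\eps)$ has terminal state zero, and its sampled states have norm at most
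\[
 \frac{r(\theta+\eps)+\eps(\theta-r)}{r+\eps}=\theta .
\]
It is therefore feasible, and convexity gives $J(\hat u)\le J(v)+\eps J(w)/r$. We may take $L=(T+\lambda\sqrt T)/r$.
\end{proof}

\section{Proof of the limiting behavior}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $k$ and put $d=\hat u_{k+1}-\hat u_k$, so that $|d|\le2$. Let $v$ be obtained from $\hat u$ by replacing both $\hat u_k$ and $\hat u_{k+1}$ by their mean. This is an admissible step control.

\emph{The cost falls.} We have $\|v\|_1\le\|\hat u\|_1$ and $\|\hat u\|_2^2-\|v\|_2^2=hd^2/2$. Since $\|\hat u\|_2+\|v\|_2\le2\sqrt T$,
\begin{equation}\label{eq:gain}
 J(\hat u)-J(v)\ge\frac{\lambda hd^2}{4\sqrt T}.
\end{equation}

\emph{The constraints nearly hold.} By \eqref{eq:avg}, we have $|x_v(t_j)-x_{\hat u}(t_j)|\le Kh^2|d|$ for all $j\ne k+1$. On $(t_k,t_{k+2})$ the control $v$ is constant, so $|\ddot x_v|=|A\dot x_v|\le K$ there. By Taylor's formula, the one remaining state is close to the midpoint of its neighbors:
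\begin{equation}\label{eq:mid}
 \Bigl|x_v(t_{k+1})-\frac{x_v(t_k)+x_v(t_{k+2})}{2}\Bigr|\le\frac{Kh^2}{2}.
\end{equation}
Both neighbors have norm at most $\theta+2Kh^2$. Hence $v$ is $3Kh^2$-feasible.

Lemma \ref{lem:repair} and \eqref{eq:gain} now give $\lambda hd^2/(4\sqrt T)\le3KLh^2$, that is,
\[
 |\hat u_{k+1}-\hat u_k|^2\le\frac{12KL\sqrt T}{\lambda}\,h .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:sum}}\label{app:sum}

Put $d_k=\hat u_{k+1}-\hat u_k$. Let $S$ consist of either the even or the odd indices in $\{0,\dots,N-2\}$, and set
\[
 y=\Bigl(N\sum_{k\in S}d_k^2\Bigr)^{1/2}\ge\sum_{k\in S}|d_k|.
\]
The pairs $(k,k+1)$ with $k\in S$ are disjoint. Let $v$ be obtained by averaging all of them. By \eqref{eq:avg}, the state moves by at most $Kh^2y$ at every grid point other than the points $t_{k+1}$, $k\in S$. At those points \eqref{eq:mid} applies. So $v$ is $Kh^2(y+1)$-feasible. Inequality \eqref{eq:gain} holds with $d^2$ replaced by $\sum_{k\in S}d_k^2=hy^2/T$, and Lemma \ref{lem:repair} gives
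\[
 y^2\le\kappa(y+1),\qquad \kappa\triangleq4KLT^{3/2}/\lambda .
\]
Thus $y\le\kappa+1$. Adding the even and odd sums proves \eqref{eq:sum} with $C'=2(\kappa+1)^2/T$.

Let $\tilde u$ interpolate the points $(t_k,\hat u_k)$ linearly and be constant on the last cell. By \eqref{eq:sum} and the Cauchy--Schwarz inequality,
\[
 |\tilde u(t)-\tilde u(s)|\le\sqrt{C'|t-s|},\qquad \|\tilde u-\hat u\|_\infty\le\sqrt{C'h}.
\]
By the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which $\hat u$ converges uniformly. The limit $u^*$ obeys the stated H\"older bound. The trajectories also converge uniformly, so $u^*$ is feasible for \eqref{eq:CLOTc}.

Let $u$ be any feasible control for \eqref{eq:CLOTc}. Then $P_hu$ is $KTh$-feasible by \eqref{eq:proj}, and $J(P_hu)\le J(u)$ by Jensen's inequality. Lemma \ref{lem:repair} gives $J(\hat u)\le J(u)+LKTh$, and hence $J(u^*)\le J(u)$. So $u^*$ is the unique solution of \eqref{eq:CLOTc}, and the whole family converges to it. \qed

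\begin{thebibliography}{99}

\bibitem{Tib96}
R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. R. Statist. Soc. Ser. B}, vol.~58, pp.~267--288, 1996.

\bibitem{ZouHas05}
H.~Zou and T.~Hastie, ``Regularization and variable selection via the elastic net,'' \emph{J. R. Statist. Soc. Ser. B}, vol.~67, pp.~301--320, 2005.

\bibitem{AhsChaVid17}
M.~E. Ahsen, N.~Challapalli, and M.~Vidyasagar, ``Two new approaches to compressed sensing exhibiting both robust sparse recovery and the grouping effect,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{NagQueNes16}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~735--747, 2016.

\bibitem{CNV16}
N.~Challapalli, M.~Nagahara, and M.~Vidyasagar, ``Continuous hands-off control by CLOT norm minimization,'' arXiv:1611.02071, 2016.

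\bibitem{CNV17}
N.~Challapalli, M.~Nagahara, and M.~Vidyasagar, ``CLOT norm minimization for continuous hands-off control,'' arXiv:1710.07952, 2017.

\bibitem{NCCV20}
M.~Nagahara, D.~Chatterjee, N.~Challapalli, and M.~Vidyasagar, ``CLOT norm minimization for continuous hands-off control,'' \emph{Automatica}, vol.~113, art.~108679, 2020.

\bibitem{Hag79}
W.~W. Hager, ``Lipschitz continuity for constrained processes,'' \emph{SIAM J. Control Optim.}, vol.~17, pp.~321--338, 1979.

\bibitem{DonHag98}
A.~L. Dontchev and W.~W. Hager, ``A new approach to Lipschitz continuity in state constrained optimal control,'' \emph{Systems Control Lett.}, vol.~35, pp.~137--143, 1998.

\bibitem{DonHag01}
A.~L. Dontchev and W.~W. Hager, ``The Euler approximation in state constrained optimal control,'' \emph{Math. Comp.}, vol.~70, pp.~173--203, 2001.

\bibitem{ShvVin06}
I.~A. Shvartsman and R.~B. Vinter, ``Regularity properties of optimal controls for problems with time-varying state and control constraints,'' \emph{Nonlinear Anal.}, vol.~65, 2006.

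\bibitem{Bon10}
J.~F. Bonnans, ``Lipschitz solutions of optimal control problems with state constraints of arbitrary order,'' preprint, Optimization Online, 2010.

\bibitem{Rob75}
S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, pp.~271--273, 1975.

\bibitem{Dol19}
M.~V. Dolgopolik, ``Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints,'' arXiv:1909.09886, 2019.

\bibitem{Nir55}
L.~Nirenberg, ``Remarks on strongly elliptic partial differential equations,'' \emph{Comm. Pure Appl. Math.}, vol.~8, 1955.

\end{thebibliography}

\end{document}
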